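\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\begin{center}
{\Large\bf Convergence of the DC Algorithm for $l_1$-$l_2$ Regularized\\[1mm] Split Feasibility Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Moudafi and Gibali proposed the difference of convex algorithm (DCA) for split feasibility problems with an $l_1$-$l_2$ penalty. Their convergence result concerns limit points and assumes asymptotic regularity, which they obtain for special target sets. We show that for arbitrary closed convex sets $C\subseteq\R^n$ and $Q\subseteq\R^m$ and an arbitrary matrix, bounded DCA sequences are asymptotically regular except at no more than $n$ explicit values of the regularization parameter. This is sharp: for $n\ge2$, any $n$ positive numbers can be the values at which asymptotic regularity fails. Outside these values the whole sequence converges if the sets are semialgebraic. If the sets are given by convex polynomial inequalities, the algorithm converges for every parameter and every starting point, even when the objective is not coercive. If $C$ is a polyhedron and $Q$ is a polyhedron or a Euclidean ball, the convergence is linear for all but finitely many parameters. No proximal term is added and no strong convexity is assumed.
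\end{abstract}

\section{Introduction and Preliminaries}

A basic task in compressive sensing is to find a vector $x\in\R^n$ with few nonzero entries that agrees with $m$ linear measurements $Ax\approx b$. The standard convex model is the Lasso of Tibshirani \cite{Tib},
\begin{equation}
\min_{x\in\R^n}\ \frac12\|Ax-b\|^2+\gamma\|x\|_1 ,
\end{equation}
where $\gamma>0$ and $\|\cdot\|$ is the Euclidean norm. When the measurements are known only up to a tolerance, $b$ is replaced by a closed convex set $Q$, typically an $l_1$, $l_2$ or $l_\infty$ ball. This gives the $Q$-Lasso of \cite{AASX}. With a further closed convex constraint $C$, one obtains a regularized form of the split feasibility problem of Censor and Elfving \cite{CE},
\begin{equation}
\mbox{find } x\in C \mbox{ such that } Ax\in Q .
\end{equation}
For coherent matrices the penalty $\|x\|_1-\|x\|$ often recovers sparse vectors better than $\|x\|_1$ does \cite{YLHX}. This led Moudafi and Gibali \cite{MG} to the problem
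\begin{equation}\label{P}
\min_{x\in C}\ \frac12\|(I-P_Q)Ax\|^2+\gamma(\|x\|_1-\|x\|),
\end{equation}
where $P_Q$ is the projection onto $Q$. They solve it by the DCA, which linearizes $\|x\|$ at each step.

Their main result \cite[Proposition 2.1]{MG} says that nonzero limit points are stationary if the iterates are \emph{asymptotically regular}, that is, if $\|x_{k+1}-x_k\|\to0$. In \cite[Proposition 2.2]{MG} this hypothesis is derived when $Q$ is a singleton, a cone, or a set with a homogeneous projection. The argument follows that of Yin, Lou, He and Xin \cite{YLHX} for $Q=\{b\}$ and $C=\R^n$. Neither paper proves that the iterates converge.

The general theory of the DCA does not close this gap. It shows that limit points of bounded sequences are critical \cite{PL}. However, its standard results on asymptotic regularity, and on convergence under the Kurdyka--{\L}ojasiewicz (KL) inequality, require a strongly convex component \cite{PL,LHP,Niu}, which the decomposition of \eqref{P} generally lacks. The convergence theorems we know for $l_1$-$l_2$ models change either the algorithm, by a proximal term \cite{WCP,LPT}, or the model, by a quadratic term \cite{YH}. Concerning rates, Jiang and Li \cite{JL} obtained the KL exponent $3/4$ for the trust region subproblem. Chen, Pan and Qi \cite{CPQ} recently obtained the same sharp exponent for piecewise linear-quadratic functions on the sphere, a class related to the polyhedral case of \eqref{P} by DC duality. This exponent yields only sublinear rates.

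In this paper we study the algorithm of \cite{MG} without modification. The matrix, the starting point and the choice among minimizers of a subproblem are arbitrary. We prove the following.
\begin{itemize}
\item For all closed convex $C$ and $Q$ there is an explicit set $\Sigma$ of at most $n$ numbers such that bounded sequences are asymptotically regular whenever $\gamma\notin\Sigma$ (Theorem \ref{T1}). The bound $n$ is attained for $n\ge2$ (Theorem \ref{T5}).
\item For semialgebraic sets, and more generally for sets definable in an o-minimal structure, bounded sequences converge whenever $\gamma\notin\Sigma$ (Theorem \ref{T2}). Definability cannot be dropped (Example \ref{spiral}).
\item For sets given by convex polynomial inequalities, the algorithm is well defined and converges for every $\gamma>0$, with no other hypothesis (Theorem \ref{T3}).
\item If $C$ is a polyhedron and $Q$ is a polyhedron or a Euclidean ball, the convergence is linear for all but finitely many $\gamma$ (Theorem \ref{T4}). Exceptions do occur (Example \ref{slow}).
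\end{itemize}
The last two results cover the three usual $Q$-Lasso models. To our knowledge they are new even for the algorithm of \cite{YLHX}.

The paper is organized as follows. Section \ref{S2} describes the scheme and contains the convergence theorems. Section \ref{S3} gives the examples showing their sharpness. A lemma needed for the linear rate is proved in the Appendix.

\section{Convergence analysis}\label{S2}

\subsection{DCA}

Throughout, $C\subseteq\R^n$ and $Q\subseteq\R^m$ are nonempty closed convex sets, and $i_C$ is the indicator function of $C$. Put
\[
r(x)=(I-P_Q)Ax,\qquad f=\tfrac12\|r(\cdot)\|^2,\qquad g=f+\gamma\|\cdot\|_1+i_C,\qquad \Gamma=g-\gamma\|\cdot\| .
\]
The function $f$ is convex with gradient $A^tr$. The objective $\Gamma$ is nonnegative and continuous on $C$. Let $u(x)=x/\|x\|$ for $x\neq0$ and $u(0)=0$. A point $x$ is \emph{stationary} if $\gamma u(x)\in\partial g(x)$. For $x\ne0$ this reads
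\[
0\in A^t(I-P_Q)Ax+\gamma\Big(\partial\|x\|_1-\frac{x}{\|x\|}\Big)+N_C(x),
\]
as in \cite{MG}. Starting from any $x_0\in\R^n$, the DCA computes
\begin{equation}\label{DCA}
u_k=u(x_k),\qquad x_{k+1}\in\argmin_{x\in\R^n}\ \{g(x)-\gamma\langle u_k,x\rangle\}.
\end{equation}
The function minimized here majorizes $\Gamma$ and agrees with it at $x_k$. Hence $\Gamma(x_{k+1})\le\Gamma(x_k)$, and in case of equality $x_k$ solves its own subproblem and is stationary. We stop when equality occurs for some $k\ge1$. Some such rule is needed: for $C=\R$, $A=1$ and $Q=[1,2]$ the iteration could otherwise jump forever between the global minimizers $1$ and $2$.

A sequence that never stops is called an \emph{infinite run}. For an infinite run we write
\[
r_k=r(x_k),\qquad \Gamma^*=\lim_k\Gamma(x_k),\qquad \delta_k=\big(\Gamma(x_k)-\Gamma(x_{k+1})\big)^{1/2}\quad(k\ge1),
\]
so that $\delta_k>0$ and $\sum_k\delta_k^2<\infty$. The letter $c$ denotes positive constants, which may depend on the run and may change from line to line.

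It is convenient to treat the residual as a variable. Let
\[
K=\{(x,r): x\in C,\ Ax-r\in Q\},\qquad J_u(x,r)=\tfrac12\|r\|^2+\gamma(\|x\|_1-\langle u,x\rangle).
\]
For $x\in C$, the vector $r(x)$ is the shortest $r$ with $(x,r)\in K$. So the subproblem with direction $u$ amounts to minimizing $J_u$ over the closed convex set $K$. Since $J_u-\frac12\|r\|^2$ is convex, every solution $x^+$ satisfies
\begin{equation}\label{growth}
J_u(x,r)\ge J_u(x^+,r(x^+))+\tfrac12\|r-r(x^+)\|^2\qquad\mbox{for all }(x,r)\in K .
\end{equation}
In particular, all solutions of a subproblem have the same residual.

Let $E=\{\pm e_1,\dots,\pm e_n\}$ be the set of signed coordinate vectors. Given $e\in E$, we write $x=te+x'$ with $t=\langle e,x\rangle$. If $e$ is chosen so that $t=\|x\|_\infty$, then $\|x\|_1^2-\|x\|^2\ge2t\|x'\|_1$ and $\|x\|_1+\|x\|\le2nt$. Therefore
\begin{equation}\label{offaxis}
\|x'\|_1\le n(\|x\|_1-\|x\|).
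\end{equation}

\begin{proposition}\label{basic}
(i) The level sets of $\Gamma$ are all bounded if and only if there is no $e\in E$ such that $e$ is a recession direction of $C$ and $Ae$ belongs to the recession cone of $Q$. In that case all subproblems have solutions and all runs are bounded.

(ii) Every infinite run satisfies $\Gamma^*<\Gamma(0)$ and $\inf_{k\ge2}\|x_k\|>0$. Moreover $u_k\notin E$ for large $k$, and
\begin{equation}\label{angular}
\|u_{k+1}-u_k\|+\|r_{k+1}-r_k\|\le c\,\delta_k\qquad(k\ge2).
\end{equation}
Every limit point is a nonzero stationary point at which $\Gamma=\Gamma^*$.

(iii) Every bounded infinite run satisfies
\begin{equation}\label{radial}
(\|u_k\|_1-1)\,\|x_{k+1}-x_k\|\le c\,\delta_k\qquad(k\ge2).
\end{equation}
\end{proposition}

\begin{proof}
(i) Suppose such an $e$ exists. For $x\in C$ and $t\ge0$ we have $x+te\in C$, $f(x+te)\le f(x)$ and $\|x+te\|_1-\|x+te\|\le2\|x\|_1$. So some level set is unbounded.

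Conversely, take an unbounded sequence in a level set. By \eqref{offaxis}, a subsequence has the form $t_\nu e+x'_\nu$ with a fixed $e\in E$, with $t_\nu\to\infty$, and with $x'_\nu$ and the residuals bounded. Dividing by $t_\nu$ shows that $e$ and $Ae$ lie in the recession cones of $C$ and $Q$. The last assertion holds because the subproblem objectives majorize $\Gamma$ and $\Gamma(x_k)\le\Gamma(x_1)$.

(ii) We have $\Gamma(x_1)\le g(x_1)-\gamma\langle u_0,x_1\rangle\le g(0)=\Gamma(0)$, where $\Gamma(0)=+\infty$ if $0\notin C$. So $\Gamma(x_k)\le\Gamma(x_2)<\Gamma(0)$ for $k\ge2$, and lower semicontinuity keeps these iterates away from $0$.

If $u_j=u_k$ with $j\ge k+2$, then
\[
\Gamma(x_{k+1})\le g(x_{k+1})-\gamma\langle u_k,x_{k+1}\rangle\le g(x_j)-\gamma\langle u_j,x_j\rangle=\Gamma(x_j),
\]
contrary to strict decrease. Hence $u_k$ takes each value in $E$ at most twice.

Apply \eqref{growth} with $u=u_k$ and $(x,r)=(x_k,r_k)$. For $k\ge2$ this gives the descent inequality of \cite{MG} in the form
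\[
\delta_k^2\ge\tfrac12\|r_{k+1}-r_k\|^2+\tfrac\gamma2\|x_{k+1}\|\,\|u_{k+1}-u_k\|^2 ,
\]
and \eqref{angular} follows. Finally, $\gamma u_{k-1}\in\partial g(x_k)$, $u_k-u_{k-1}\to0$, and the graph of $\partial g$ is closed. So limit points are stationary. Their value is $\Gamma^*$ by continuity on $C$.

(iii) We have $\gamma\|x_k\|(\|u_k\|_1-1)=\Gamma(x_k)-\frac12\|r_k\|^2$. Subtracting the same identity for $k+1$ gives
\[
\gamma(\|x_k\|-\|x_{k+1}\|)(\|u_k\|_1-1)=\delta_k^2+\tfrac12(\|r_{k+1}\|^2-\|r_k\|^2)+\gamma\|x_{k+1}\|(\|u_{k+1}\|_1-\|u_k\|_1).
\]
The right side is $O(\delta_k)$ by \eqref{angular}. To conclude, use
\[
\|x_{k+1}-x_k\|\le\big|\|x_{k+1}\|-\|x_k\|\big|+\|x_k\|\,\|u_{k+1}-u_k\|. \qedhere
\]
\end{proof}

\begin{remark}
Coercivity is asserted without any condition in \cite[Proposition 2.1]{MG}. By (i) it can fail, for instance when $C=\R^n$, $Q=\R^m_+$ and $A$ has a nonnegative column. Estimate \eqref{radial} is our substitute for strong convexity. It degenerates only near the coordinate axes, which we examine next.
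\end{remark}

\subsection{Asymptotic regularity}

For $e\in E$ let $d_e(x)=\|x\|_1-\langle e,x\rangle$. This function is at least $\|x'\|_1$ and vanishes exactly on the ray $\R_+e$. Put
\[
m_e=\inf_{C\cap\R_+e}f,\qquad S_e=\argmin_{C\cap\R_+e}f,\qquad \gamma_e=\inf\{\lambda\ge0: f+\lambda d_e\ge m_e\mbox{ on }C\},
\]
with $\inf\emptyset=+\infty$. Thus $\gamma_e$ is the threshold at which $d_e$ becomes an exact penalty for the ray. If $\gamma_e$ is finite, the infimum defining it is attained. The exceptional set is
\begin{equation}
\Sigma=\{\gamma_e:\ e\in E,\ m_e<\Gamma(0),\ S_e\mbox{ has more than one point}\}.
\end{equation}
Since $\Gamma(0)=f(0)+i_C(0)$, this set depends only on $A$, $C$ and $Q$.

\begin{theorem}\label{T1}
The set $\Sigma$ has at most $n$ elements. Let $(x_k)$ be a bounded infinite run.

(i) If no limit point lies on a coordinate axis, then $\sum_k\|x_{k+1}-x_k\|^2<\infty$.

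(ii) If a limit point lies on $\R_+e$ with $e\in E$, then it belongs to $S_e$, and we have $m_e<\Gamma(0)$ and $\gamma\ge\gamma_e$. If $\gamma>\gamma_e$, the whole sequence converges to the point of $S_e$ nearest to the origin.

(iii) If $\gamma\notin\Sigma$, the sequence is asymptotically regular.
\end{theorem}

\begin{proof}
Suppose $m_e<\Gamma(0)$ and $m_{-e}<\Gamma(0)$. Then $0$ lies between two points of $C$ at which $f<\Gamma(0)$. By convexity $0\in C$ and $f(0)<\Gamma(0)=f(0)$, which is absurd. So each axis contributes at most one element to $\Sigma$.

(i) Here $\liminf_k\|u_k\|_1>1$, and \eqref{radial} applies.

(ii) Let $\bar x\in\R_+e$ be a limit point. It is nonzero and stationary, so it minimizes $g-\gamma\langle e,\cdot\rangle=f+\gamma d_e+i_C$. The minimal value is $f(\bar x)=\Gamma^*$. Hence $\bar x\in S_e$, $m_e=\Gamma^*<\Gamma(0)$ and $\gamma\ge\gamma_e$.

Assume now that $\lambda=\gamma-\gamma_e>0$. Let $ae$ be the point of $S_e$ nearest to $0$, and put $\theta_k=\|u_k-e\|$. Then $\liminf_k\theta_k=0$. Consider any large $k$ for which $\theta_k\le\min\{\lambda/(2\gamma),1\}$. By Proposition \ref{basic}(ii) we have $\theta_k>0$, and $x_{k+1}=te+x'$ with $t>0$.

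On $C$ the subproblem objective equals $f+\gamma d_e+\gamma\langle e-u_k,\cdot\rangle$, and $\langle e-u_k,e\rangle=\theta_k^2/2$. Comparing its values at $x_{k+1}$ and at $ae$, and using $f+\gamma_ed_e\ge m_e$, we get
\[
m_e+\lambda\|x'\|+\tfrac\gamma2\theta_k^2\,t-\gamma\theta_k\|x'\|\le m_e+\tfrac\gamma2\theta_k^2\,a .
\]
Therefore
\[
\lambda\|x'\|\le\gamma\theta_k^2(a-t).
\]
This gives $t\le a$ and $\theta_{k+1}\le\sqrt2\,\|x'\|/\|x_{k+1}\|\le c\,\theta_k^2$, with $c$ independent of $k$.

Choose such a $k$ with $c\theta_k\le\frac12$. By induction these estimates hold for all later indices. So $u_k\to e$ and $\limsup_k\langle e,x_k\rangle\le a$. Every limit point thus lies in $S_e$ and has norm at most $a$, so it equals $ae$.

(iii) Suppose the sequence is not asymptotically regular. Along a subsequence, $x_k\to\bar x$ and $x_{k+1}\to\tilde x\neq\bar x$. By \eqref{angular} these two points have the same direction $e$. By \eqref{radial} we have $\|e\|_1=1$, that is, $e\in E$. By (ii), $S_e$ contains both points, $m_e<\Gamma(0)$, and $\gamma\ge\gamma_e$. Since the sequence does not converge, $\gamma=\gamma_e$. Hence $\gamma\in\Sigma$.
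\end{proof}

\begin{remark}
The proof of \cite[Proposition 2.2]{MG} compares the iterates with the origin, and so uses $0\in C$. In that setting $\Sigma$ is empty in all three cases considered there. If $Q$ is a cone, then $\Gamma(0)=0$. If $Q$ is a singleton and $S_e$ has two points, then $Ae=0$, and so $m_e=\Gamma(0)$. The third hypothesis is that $P_{\alpha Q}(y)=\alpha P_Q(y)$ for all $y$ and all $\alpha>0$, and this forces $Q$ to be a singleton. Indeed, for $q\in Q$ and $y=\alpha q$ it gives $P_Q(\alpha q)=q$, and letting $\alpha\to0$ yields $q=P_Q(0)$.
\end{remark}

\subsection{Convergence of the whole sequence}

We recall the KL inequality in its uniform version; see \cite[Theorem 14]{BDLS} and \cite[Lemma 6]{BST}. Let $\Gamma$ be proper, lower semicontinuous and definable in an o-minimal structure (for example, semialgebraic). Suppose $\Gamma$ equals a finite constant $\Gamma^*$ on a compact set $\Omega$. Then there are a neighborhood $U$ of $\Omega$, a number $\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to\R_+$, of class $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that
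\begin{equation}\label{KL}
\varphi'(\Gamma(x)-\Gamma^*)\,\dist(0,\partial\Gamma(x))\ge1\quad\mbox{if } x\in U\mbox{ and } 0<\Gamma(x)-\Gamma^*<\eta .
\end{equation}
Here $\partial\Gamma$ is the limiting subdifferential. In our case it equals $\partial g(x)-\gamma u(x)$ for $x\ne0$.

\begin{theorem}\label{T2}
Let $C$ and $Q$ be definable in the same o-minimal structure, and let $(x_k)$ be a bounded infinite run.

(i) The sequences $(u_k)$ and $(r_k)$ converge. If $\lim u_k\notin E$, then $\sum_k\|x_{k+1}-x_k\|<\infty$.

(ii) If $\gamma\notin\Sigma$, then $(x_k)$ converges to a stationary point.
\end{theorem}

\begin{proof}
(i) We use the summation argument of \cite{ABS}, applied to $\delta_k$ in place of the step length. Let $\Omega$ be the set of limit points and let $\epsilon_k=\Gamma(x_k)-\Gamma^*>0$. Since $\gamma(u_{k-1}-u_k)\in\partial\Gamma(x_k)$, estimate \eqref{angular} gives $\dist(0,\partial\Gamma(x_k))\le c\delta_{k-1}$. For large $k$, concavity and \eqref{KL} yield
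\[
\varphi(\epsilon_k)-\varphi(\epsilon_{k+1})\ge\varphi'(\epsilon_k)\,\delta_k^2\ge\frac{\delta_k^2}{c\,\delta_{k-1}} .
\]
Hence $2\delta_k\le\delta_{k-1}+c(\varphi(\epsilon_k)-\varphi(\epsilon_{k+1}))$, and summing gives $\sum_k\delta_k<\infty$. Now apply \eqref{angular} and \eqref{radial}.

(ii) It remains to treat the case $u_k\to e\in E$. By Theorem \ref{T1}(ii), all limit points lie in $S_e$. If $S_e$ is a single point, we are done. Otherwise $\gamma_e\in\Sigma$, so $\gamma>\gamma_e$, and Theorem \ref{T1}(ii) gives convergence.
\end{proof}

We now remove both the boundedness assumption and the exceptional values. Call a set \emph{convex-polynomial} if it is the solution set of finitely many inequalities $p_j\le0$ with convex polynomials $p_j$. Polyhedra, balls, ellipsoids and their finite intersections and products are examples. The attainment argument below is in the spirit of the Frank--Wolfe type theorem of \cite{BK}.

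Suppose $C$ and $Q$ are convex-polynomial. Fix $e\in E$ and put $\hat e=(e,0)\in\R^n\times\R^m$. The set $K_e=\{(x,r)\in K:\langle e,x\rangle\ge0\}$ is also convex-polynomial, say $K_e=\{z: p_j(z)\le0\mbox{ for all }j\}$. We call $z\in K_e$ \emph{pinned} if $z-\tau\hat e\notin K_e$ for all $\tau>0$. Each line with direction $\hat e$ that meets $K_e$ contains exactly one pinned point.

\begin{lemma}\label{pin}
Let $z_\nu=(t_\nu e+x'_\nu,r_\nu)$ be pinned points, with $(x'_\nu,r_\nu)$ bounded. Then $(t_\nu)$ is bounded and every limit point of $(z_\nu)$ is pinned. If $z_\nu\to(\bar te+\bar x',\bar r)$ and $D$ is the largest degree of the $p_j$, then for large $\nu$
\begin{equation}\label{holder}
|t_\nu-\bar t|^D\le c\,(\|x'_\nu-\bar x'\|+\|r_\nu-\bar r\|).
\end{equation}
\end{lemma}

\begin{proof}
The sets $\{\tau\ge0:p_j(z_\nu-\tau\hat e)\le0\}$ are finitely many intervals with intersection $\{0\}$. So for some $p=p_j$,
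\begin{equation}\label{block}
p(z_\nu)=0\quad\mbox{and}\quad p(z_\nu-\tau\hat e)>0\ \mbox{ for all }\tau>0 .
\end{equation}
After splitting the sequence into finitely many subsequences, we may assume that $p$ does not depend on $\nu$.

A finite convex function that is bounded above on one half-line with direction $\hat e$ is nonincreasing along every line with that direction \cite[Theorem 8.6]{Roc}. Applying this to $\pm\hat e$, we see from \eqref{block} that $p$ is constant on no line with direction $\hat e$.

Pass to a subsequence with $(x'_\nu,r_\nu)\to(\bar x',\bar r)$. The polynomial $\pi(t)=p(te+\bar x',\bar r)$ is convex and nonconstant. If $t_\nu\to\infty$, then $\hat e$ is a recession direction of $K_e$, so $\pi$ is nonincreasing. By \eqref{block} it is also nonnegative on $\R$. Such a polynomial is constant, a contradiction. Thus $(t_\nu)$ is bounded.

If $t_\nu\to\bar t$, then $\pi(\bar t)=0$ and $\pi\ge0$ on $(-\infty,\bar t]$. A second zero in this interval would make $\pi$ vanish on a segment, by convexity, and hence identically. So the limit point is pinned. Finally, $|\pi(t)|\ge c|t-\bar t|^D$ near $\bar t$, while
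\[
|\pi(t_\nu)|=|\pi(t_\nu)-p(z_\nu)|\le c\,(\|x'_\nu-\bar x'\|+\|r_\nu-\bar r\|).
\]
This proves \eqref{holder}.
\end{proof}

\begin{theorem}\label{T3}
Let $C$ and $Q$ be convex-polynomial. For every matrix $A$, every $\gamma>0$ and every $x_0$, all subproblems in \eqref{DCA} have solutions, and the DCA either stops at a stationary point or converges to one.
\end{theorem}

\begin{proof}
If $u_k\notin E$, then $\|u_k\|_\infty<1$ and $J_{u_k}$ is coercive, so the subproblem has a solution. Let $u_k=e\in E$. Then
\[
J_e(te+x',r)=\tfrac12\|r\|^2+\gamma\|x'\|_1+2\gamma\max\{-t,0\}.
\]
Along a minimizing sequence in $K$, the parts $x'$ and $r$ are bounded and $t$ is bounded below. Replace each term with $t\ge0$ by the pinned point on its line. This does not change $J_e$, and by Lemma \ref{pin} it produces a bounded minimizing sequence. So the minimum is attained.

Consider an infinite run. For large $k$ we have $u_{k-1}\notin E$. For every $e\in E$, the function $J_{u_{k-1}}$ is then strictly increasing in the direction $\hat e$ on $\{t\ge0\}$. Consequently, for large $k$,
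\begin{equation}\label{pinned}
(x_k,r_k)\mbox{ is pinned in }K_e\mbox{ whenever }\langle e,x_k\rangle\ge0 .
\end{equation}
Choose $e$, depending on $k$, so that $\langle e,x_k\rangle=\|x_k\|_\infty$. Since $\Gamma(x_k)\le\Gamma(x_1)$, inequality \eqref{offaxis} shows that $(x'_k,r_k)$ is bounded. As $E$ is finite, Lemma \ref{pin} shows that the run is bounded.

The sets are semialgebraic, so Theorem \ref{T2}(i) gives $u_k\to\bar u$ and $r_k\to\bar r$. It also gives convergence of $(x_k)$ if $\bar u\notin E$. If $\bar u=e\in E$, all limit points of $(x_k,r_k)$ lie on the line $\{(te,\bar r):t\in\R\}$. They are pinned by \eqref{pinned} and Lemma \ref{pin}, so there is only one. The limit is stationary by Proposition \ref{basic}.
\end{proof}

\subsection{Linear convergence}

Call a smooth map $G$ \emph{clean} at a zero $z$ if, near $z$, its zero set $Z$ is a submanifold with tangent space $T_zZ=\ker DG(z)$. Equivalently, $Z$ is a submanifold near $z$ and $\dist(\cdot,Z)\le c\|G(\cdot)\|$ near $z$.

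If a gradient $\nabla\phi$ is clean at $z$, then $\phi$ is constant on $Z$ near $z$. Taylor's formula at the nearest point of $Z$ then gives
\begin{equation}\label{PL}
|\phi(x)-\phi(z)|\le c\,\|\nabla\phi(x)\|^2\qquad\mbox{for $x$ near }z .
\end{equation}
This is the familiar Morse--Bott argument; see \cite{RB}. We will apply it face by face, a reduction also used in \cite{CPQ}.

\begin{theorem}\label{T4}
Let $C$ be a polyhedron, and let $Q$ be a polyhedron or a Euclidean ball. There is a finite set $\Sigma'$, depending only on $A$, $C$ and $Q$, with the following property. For $\gamma\notin\Sigma'$, every infinite run satisfies $\|x_k-x^*\|\le c\varrho^k$ for some stationary point $x^*$ and some $\varrho\in(0,1)$.
\end{theorem}

\begin{proof}
By Theorem \ref{T3} and Proposition \ref{basic}, $x_k\to x^*\ne0$. Put $\epsilon_k=\Gamma(x_k)-\Gamma^*$. It suffices to prove that
\begin{equation}\label{goal}
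\epsilon_k\le c\,\|u_k-u_{k-1}\|^2\qquad\mbox{for large }k .
\end{equation}
Indeed, \eqref{angular} then gives $\epsilon_k\le c(\epsilon_{k-1}-\epsilon_k)$. So $\epsilon_k$ and $\delta_k\le\epsilon_k^{1/2}$ decay geometrically, and $(u_k)$ and $(r_k)$ converge linearly. If $\lim u_k\notin E$, then $(x_k)$ converges linearly by \eqref{radial}. If $\lim u_k=e\in E$, then $x_k'\to0$ linearly, and $\langle e,x_k\rangle$ converges linearly by \eqref{pinned} and \eqref{holder}.

\emph{Step 1: reduction to finitely many smooth functions.}
For each $k\ge1$ choose $\sigma\in\{\pm1\}^n$ and a face $F$ of the polyhedron $\{x\in C:\sigma_ix_i\ge0\mbox{ for all }i\}$ that contains $x_k$ in its relative interior. Also choose a convex quadratic $q\ge0$ and a number $\eta\ge0$, as follows.
\begin{itemize}
\item If $Q$ is a polyhedron, take $\eta=0$ and $q(x)=\frac12\dist(Ax,W)^2$. Here $W$ is the affine hull of the face of $Q$ that contains $P_Q(Ax_k)$ in its relative interior.
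\item If $Q$ is the ball with center $b$ and radius $\varepsilon>0$, take $\eta=0$ and $q=0$ when $Ax_k\in Q$. Otherwise take $\eta=\varepsilon$ and $q(x)=\frac12\|Ax-b\|^2$.
\end{itemize}
In all cases $f$ and $\frac12(\sqrt{2q}-\eta)^2$ have the same value and the same gradient at $x_k$. This gradient is $\alpha\nabla q$, where $\alpha=1-\eta/\sqrt{2q}$ if $\eta>0$, and $\alpha\equiv1$ if $\eta=0$.

There are finitely many possible types $(\sigma,F,q,\eta)$, and their list does not depend on $\gamma$. It is therefore enough to prove \eqref{goal} along the indices of one type that occurs infinitely often, excluding finitely many $\gamma$ for each type. For such a type, $x^*\in F$ and $\alpha(x^*)\ge0$. Also $F$ is not contained in a coordinate axis, because $u_k\notin E$ for large $k$.

Let $V$ be the affine hull of $F$ and let $L$ be its direction space. On $V$ define
\[
\phi(x)=\tfrac12\big(\sqrt{2q(x)}-\eta\big)^2+\gamma(\langle\sigma,x\rangle-\|x\|).
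\]
This function is smooth near $x^*$. Along our indices $\phi(x_k)=\Gamma(x_k)$, so $\phi(x^*)=\Gamma^*$. The point $x_k$ minimizes $f+\gamma\langle\sigma-u_{k-1},\cdot\rangle$ over $F$ and lies in the relative interior of $F$. Hence the gradient of $\phi$ on $V$ satisfies
\[
\nabla\phi(x_k)=\gamma P_L(u_{k-1}-u_k).
\]
In particular $\nabla\phi(x^*)=0$. By \eqref{PL}, it remains to show that $\nabla\phi$ is clean at $x^*$.

Write points of $V$ as $x=o+y$ with $y\in L$ and $o\perp L$, and put $\omega=\|o\|$ and $s=P_L\sigma$. The gradient of $q$ on $V$ has the form $Hy-v$, with $H$ positive semidefinite on $L$. Since $q\ge0$, the vector $v$ lies in the range of $H$. Thus
\begin{equation}\label{grad}
\nabla\phi(x)=\alpha(x)(Hy-v)+\gamma\big(s-y/\|x\|\big).
\end{equation}
We claim that
\begin{equation}\label{nonhom}
\omega>0\quad\mbox{or}\quad\alpha(x^*)v\neq0 .
\end{equation}
Otherwise, the inner product of \eqref{grad} at $x^*$ with $x^*$ gives $\alpha(x^*)\langle Hx^*,x^*\rangle+\gamma(\|x^*\|_1-\|x^*\|)=0$. Both terms are nonnegative, so $u(x^*)=e\in E$ and $\alpha(x^*)Hx^*=0$. Then \eqref{grad} gives $s=e$. So $\|x\|_1=\langle\sigma,x\rangle=\langle e,x\rangle$ on $F$, and $F\subseteq\R_+e$, a contradiction.

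\emph{Step 2: the case $\alpha(x^*)=0$.}
By \eqref{nonhom}, $\omega>0$, so the restriction of $\|\cdot\|$ to $V$ has a positive definite Hessian. By \eqref{grad}, $x^*$ is the unique critical point of $\langle\sigma,\cdot\rangle-\|\cdot\|$ on $V$, and is therefore determined by the type. The Hessian of $\phi$ at $x^*$ is $B_0-\gamma B_1$, where $B_0$ and $B_1$ do not depend on $\gamma$ and $B_1$ is positive definite. It is invertible for all but finitely many $\gamma$, and then $\nabla\phi$ is clean at $x^*$.

\emph{Step 3: the case $\alpha(x^*)>0$.}
By \eqref{nonhom}, $(\omega,v)\ne(0,0)$. For $\beta>0$ and $x\ne0$ consider the maps
\[
G(y,\beta)=Hy-v+\beta\big(s-y/\|x\|\big),\qquad \Lambda(y,\beta)=\beta\,\alpha(x),
\]
neither of which involves $\gamma$. Let $Z$ be the zero set of $G$. By Lemma \ref{clean} in the Appendix, $G$ is clean on $Z\setminus Z_0$. The set $Z_0$ is closed in $Z$, and it consists of finitely many points and at most one ray along which $\beta$ is constant and $y\in\ker H$. On such a ray $q$ is constant. So $\Lambda$ takes finitely many values on $Z_0\cap\{\alpha>0\}$.

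The set $M=(Z\setminus Z_0)\cap\{\alpha>0\}$ is semialgebraic, and each of its finitely many components is a smooth manifold. By the semialgebraic Sard theorem \cite[Theorem 9.6.2]{BCR}, the smooth semialgebraic function $\Lambda|_M$ has finitely many critical values. (Isolated points of $M$ count as critical.)

Let $\gamma$ avoid these two finite sets of values. Then $(y^*,\gamma/\alpha(x^*))$ belongs to $M$ and is a regular point of $\Lambda|_M$. Near it, the zero set of $(G,\Lambda-\gamma)$ is a submanifold with tangent space $\ker DG\cap\ker D\Lambda$. So this map is clean there. The equation $\Lambda=\gamma$ defines the graph $\beta=\gamma/\alpha(x)$, on which $G=\nabla\phi/\alpha$. Hence $\nabla\phi$ is clean at $x^*$.
\end{proof}

\section{Examples}\label{S3}

We now show that the exceptions in the preceding theorems are real. The first two constructions prescribe a run and then build a set $Q$ that produces it. The following lemma adapts the idea of convex interpolation \cite{THG} to squared distance functions.

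\begin{lemma}\label{interp}
Let $(x_i,w_i,f_i)$ be a bounded family in $\R^n\times\R^n\times\R$, and put $D_{ji}=f_j-f_i-\langle w_i,x_j-x_i\rangle$. Assume that, for some $c>0$,
\begin{equation}\label{cond}
D_{ji}\ge c\,(\|w_j-w_i\|^2+|f_j-f_i|^2)\ \mbox{ for all }i,j,\qquad \inf_{j\ne i}D_{ji}>0\ \mbox{ for each }i .
\end{equation}
Then there are an injective matrix $A\in\R^{(n+1)\times n}$ and a compact convex set $Q\subset\R^{n+1}$ such that $\nabla f(x_i)=w_i$ and $f(x_i)-f_i$ is independent of $i$. Moreover, $x_i$ is the only point with residual $r(x_i)$.
\end{lemma}

\begin{proof}
For a large number $\ell$ put
\[
Ax=(\ell x,0),\qquad r_i=\Big(w_i/\ell,\ \sqrt{\ell^2+2f_i-\|w_i\|^2/\ell^2}\Big),\qquad q_i=Ax_i-r_i .
\]
Then $A^tr_i=w_i$ and $\frac12\|r_i\|^2=f_i+\frac12\ell^2$. Also $\|r_j-r_i\|=O(\ell^{-1})(\|w_j-w_i\|+|f_j-f_i|)$, uniformly in $i$ and $j$. So $\|r_j-r_i\|^2\le D_{ji}$ when $\ell$ is large, and
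\[
\langle r_i,q_j-q_i\rangle=-D_{ji}+\tfrac12\|r_j-r_i\|^2\le-\tfrac12D_{ji}.
\]
Let $Q$ be the closed convex hull of the $q_i$. By the second part of \eqref{cond}, $q_i$ is the unique maximizer of $\langle r_i,\cdot\rangle$ on $Q$. Hence $P_Q(Ax_i)=q_i$ and $r(x_i)=r_i$. If $r(x)=r_i$, then $P_Q(Ax)$ maximizes $\langle r_i,\cdot\rangle$ on $Q$ and so equals $q_i$. Thus $Ax=Ax_i$, and $x=x_i$.
\end{proof}

We use the lemma as follows. Let $u_k$, $k\ge0$, be unit vectors with nonnegative entries. Let $\rho_k>0$, let $(\epsilon_k)$ be strictly decreasing, and write $\one=(1,\dots,1)$. For $k\ge1$ put
\begin{equation}\label{data}
x_k=\rho_ku_k,\qquad w_k=\gamma(u_{k-1}-\one),\qquad f_k=\gamma(\epsilon_k+\rho_k-\langle\one,x_k\rangle).
\end{equation}
A direct computation gives
\begin{equation}\label{Djk}
D_{jk}=\gamma\Big(\epsilon_j-\epsilon_k+\frac{\rho_j}2\|u_j-u_{k-1}\|^2-\frac{\rho_k}2\|u_k-u_{k-1}\|^2\Big).
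\end{equation}
Suppose the lemma applies to a family containing these data, and take $C=\R^n$. Since $\one\in\partial\|x_k\|_1$, we have $\gamma u_{k-1}\in\partial g(x_k)$. So $x_k$ solves the subproblem with direction $u_{k-1}$. It is the only solution, by \eqref{growth} and the last assertion of the lemma. Finally, $\Gamma(x_k)-\gamma\epsilon_k$ is constant. Thus $(x_k)$ is the unique run starting from $x_0=u_0$, and it is infinite.

\begin{theorem}\label{T5}
Let $n\ge2$, $C=\R^n$ and $\lambda_1,\dots,\lambda_n>0$. There are an injective matrix $A$ and a compact convex set $Q\subset\R^{n+1}$ with the following property. For each $\gamma\in\{\lambda_1,\dots,\lambda_n\}$, some bounded infinite run is not asymptotically regular, although each of its subproblems has a unique solution.
\end{theorem}

\begin{proof}
Fix small numbers $\eta,\theta_0>0$ and put $\theta_k=2^{-k}\theta_0$. For each $i\in\{1,\dots,n\}$ choose an index $i'\ne i$. Define the $i$th family by \eqref{data} with
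\[
\gamma=\lambda_i,\qquad u_k=\cos\theta_k\,e_i+\sin\theta_k\,e_{i'},\qquad \rho_k=1+(-1)^k\eta,\qquad \epsilon_k=\theta_k^2/2 .
\]

Take two indices $j\ne k$ in the same family, and let $\vartheta=\max\{\theta_j,\theta_k\}$. Since $\theta_{k-1}=2\theta_k$ and $|\theta_j-\theta_k|\ge\vartheta/2$, formula \eqref{Djk} gives
\[
D_{jk}/\lambda_i=(\theta_j-\theta_k)^2+O\big((\eta+\theta_0^2)\vartheta^2\big)\ge\vartheta^2/8
\]
when $\eta$ and $\theta_0$ are small. On the other hand, $\|w_j-w_k\|+|f_j|+|f_k|=O(\vartheta)$.

Now let $k$ belong to family $i$, and let $j$ belong to a family $l\ne i$. Then
\[
D_{jk}=\lambda_i\langle\one-e_i,\ \rho_je_l-\rho_ke_i\rangle+O(\theta_0)=\lambda_i\rho_j+O(\theta_0)\ge\lambda_i/2
\]
when $\eta$ and $\theta_0$ are small.

So the union of the $n$ families satisfies \eqref{cond}. For $\gamma=\lambda_i$, the $i$th family is an infinite run, and $\|x_{k+1}-x_k\|\to2\eta$.
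\end{proof}

The next example is a version of the classical spiral counterexample for descent methods; see \cite{AMA}.

\begin{example}[Definability is needed in Theorem \ref{T2}]\label{spiral}
Let $n=3$ and $\gamma=1$. Complete $p=\one/\sqrt3$ to an orthonormal basis $p,v_1,v_2$, and consider the spherical spiral
\[
\psi(\tau)=\cos\big(\tfrac14+\tfrac1\tau\big)\,p+\sin\big(\tfrac14+\tfrac1\tau\big)(\cos\tau\,v_1+\sin\tau\,v_2).
\]
For large $\tau$ it lies in $[\frac1{10},1]^3$ and has bounded first and second derivatives. For a large $k_0$, use \eqref{data} with
\[
\tau_k=(k+k_0)^{1/8},\quad u_k=\psi(\tau_k),\quad\rho_k=1,\quad\epsilon_k=\int_{\tau_k}^\infty h\,\|\psi'\|^2\,d\tau,\quad\mbox{where } h(\tau)=\tfrac18\tau^{-7}.
\]
Write $h_k=h(\tau_k)$. Then $u_k-u_{k-1}=h_k\psi'(\tau_k)+O(h_k^2)$. By \eqref{Djk},
\[
D_{jk}=\tfrac12\|u_j-u_k\|^2+R_{jk},\qquad R_{jk}=\epsilon_j-\epsilon_k+\langle u_j-u_k,u_k-u_{k-1}\rangle .
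\]
Let $j\ne k$, $\Delta=\tau_j-\tau_k$ and $T=\min\{\tau_j,\tau_k\}$.

If $|\Delta|\le1$, then $\|u_j-u_k\|\ge c|\Delta|$ and $|\Delta|\ge ch_k$. The first-order terms in the Taylor expansion of $R_{jk}$ cancel, leaving $R_{jk}=O(h_k\Delta^2+h_k^2|\Delta|)=O(h_k\Delta^2)$.

If $|\Delta|>1$, the components along $p$ give $\|u_j-u_k\|\ge cT^{-2}$, while $R_{jk}=O(T^{-6}+T^{-7}\|u_j-u_k\|)$.

In both cases $R_{jk}=O(T^{-2})\|u_j-u_k\|^2$. So $D_{jk}\ge\frac14\|u_j-u_k\|^2$ for large $k_0$. The same estimates show that $\|u_j-u_{j-1}\|$, $\|u_k-u_{k-1}\|$ and $|\epsilon_j-\epsilon_k|$ are $O(\|u_j-u_k\|)$. Hence so are $\|w_j-w_k\|$ and $|f_j-f_k|$. They also show that $\inf_{j\ne k}\|u_j-u_k\|>0$ for each $k$. Thus \eqref{cond} holds.

The resulting run is unchanged if $C=\R^3$ is replaced by $C=[\frac1{10},1]^3$, for which $\Sigma=\emptyset$. It is bounded and asymptotically regular, but its limit points fill a circle.
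\end{example}

\begin{example}[The set $\Sigma'$ can be nonempty]\label{slow}
Take $C=\R^2$, $\gamma=1$ and $Q=\{(1+1/\sqrt2,\,0)\}$. Use the orthonormal coordinates $p=(x^{(1)}+x^{(2)})/\sqrt2$ and $w=(x^{(1)}-x^{(2)})/\sqrt2$, and let $Ax=(\sqrt2\,p,\,w)$. Where $|w|<p$ we have $\|x\|_1=\sqrt2\,p$.

If $u_k=(\cos\theta_k,\sin\theta_k)$ in these coordinates, with $0<\theta_k<\pi/4$, the unique solution of the subproblem is
\[
(p,w)=\Big(\frac{1+\cos\theta_k}2,\ \sin\theta_k\Big).
\]
So $\tan\theta_{k+1}=2\tan(\theta_k/2)$. It follows that $\theta_k$ decreases to $0$ and that $\theta_{k+1}=\theta_k-\theta_k^3/4+O(\theta_k^5)$. Hence $\theta_{k+1}^{-2}-\theta_k^{-2}\to\frac12$, and $\|x_k-x^*\|\sim\sqrt{2/k}$.
\end{example}

\section*{Concluding remarks}

For the DCA applied to \eqref{P}, asymptotic regularity of a bounded run can fail only near a coordinate axis, and only when $\gamma$ equals the exact penalty threshold of that axis. This leaves at most $n$ values of $\gamma$, and all of them can be exceptional. For convex-polynomial sets the method always converges. For the $Q$-Lasso with an $l_1$, $l_2$ or $l_\infty$ tolerance, it converges linearly for all but finitely many $\gamma$.

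Our results assume that the subproblems are solved exactly, and the constants in the linear rate are not explicit. We have not studied the other two algorithms of \cite{MG}. We also do not know whether a bounded run can fail to converge at some $\gamma\in\Sigma$ when the sets are semialgebraic but not convex-polynomial.

\section{Appendix}

The following lemma was used in Step 3 of the proof of Theorem \ref{T4}. Its proof follows the distinction between the easy and hard cases of the secular equation in trust region methods \cite{MS}.

\begin{lemma}\label{clean}
Let $H$ be a symmetric positive semidefinite operator on a Euclidean space $L$. Let $v$ lie in the range of $H$, let $s\in L$ and $\omega\ge0$, and assume $(\omega,v)\ne(0,0)$. On the set where $\beta>0$ and $\|y\|^2+\omega^2>0$, define
\[
G(y,\beta)=Hy-v+\beta\Big(s-\frac{y}{\sqrt{\|y\|^2+\omega^2}}\Big).
\]
Then $G$ is clean at all its zeros outside a set $Z_0$, which is the union of a finite set and at most one ray $\{(\tau s_0,\beta_0):\tau>0\}$ with $Hs_0=0$. The ray occurs only when $\omega=0$, so $Z_0$ is closed in the domain of $G$.
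\end{lemma}

\begin{proof}
Two operations preserve cleanness: eliminating variables by the implicit function theorem, and replacing some equations by others of locally comparable norm. Introducing a variable $\mu>0$, we may therefore study the system
\begin{equation}\label{sys}
(H-\mu I)y=v-\beta s,\qquad \|y\|^2+\omega^2=\beta^2/\mu^2 .
\end{equation}
For an eigenvalue $h$ of $H$, let $y_h$, $v_h$, $s_h$ be the components in the corresponding eigenspace. The subscript $0$ refers to $\ker H$, which may be trivial. Note that $v_0=0$. Put
\[
\Xi(\beta,\mu)=\omega^2+\sum_h\frac{\|v_h-\beta s_h\|^2}{(h-\mu)^2}-\frac{\beta^2}{\mu^2}=a(\mu)\beta^2-2b(\mu)\beta+\kappa(\mu).
\]
The functions $a$, $b$, $\kappa$ are rational, and $\kappa>0$ because $(\omega,v)\neq(0,0)$.

\emph{Case 1: zeros at which $\mu$ is not an eigenvalue.}
Eliminating $y$ reduces \eqref{sys} to $\Xi=0$, which is clean wherever $\partial_\beta\Xi\ne0$. At a zero with $\partial_\beta\Xi=0$ we have $a\beta=b$ and $b\beta=\kappa$. So $b^2=a\kappa$ at $\mu$, and $\beta=\kappa/b$ is determined by $\mu$. If $b^2-a\kappa$ is not identically zero, there are finitely many such points, and we put them in $Z_0$.

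Suppose that $b^2\equiv a\kappa$. As $\mu\to0$, the function $b$ stays bounded and $\kappa$ has a positive limit, because $v_0=0$. Hence
\[
a(\mu)=\frac{\|s_0\|^2-1}{\mu^2}+\sum_{h>0}\frac{\|s_h\|^2}{(h-\mu)^2}
\]
stays bounded, which forces $\|s_0\|=1$. Then
\[
\Xi=\omega^2+\sum_{h>0}\frac{\|v_h-\beta s_h\|^2}{(h-\mu)^2}.
\]
This vanishes only if $\omega=0$ and $v=\beta(s-s_0)$. Since then $v\ne0$, the value $\beta=\beta_0$ is determined, and $y=(\beta_0/\mu)s_0$. If such zeros exist, we put the ray $\{(\tau s_0,\beta_0):\tau>0\}$ in $Z_0$.

\emph{Case 2: zeros at which $\mu$ equals an eigenvalue $h>0$.}
Eliminate the components of $y$ other than $y_h$. Near such a zero, \eqref{sys} becomes
\begin{equation}\label{hard}
(h-\mu)y_h-(v_h-\beta s_h)=0,\qquad \|y_h\|^2+\Xi_h(\beta,\mu)=0,
\end{equation}
where $\Xi_h$ is $\Xi$ with the term of index $h$ removed. At the zero itself, $v_h=\beta s_h$.

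Suppose first that $s_h=0$, so that $v_h=0$. Then $\Xi_h(\cdot,h)$ is a polynomial of degree at most two and is positive at $0$. So at most two of these zeros have $y_h=0$, and we put them in $Z_0$. Near any other one, the first expression in \eqref{hard} has norm comparable to $|\mu-h|$. The two functions $\mu-h$ and $\|y_h\|^2+\Xi_h$ have independent gradients there, so the system is clean.

Suppose now that $s_h\ne0$. Then $\beta$ has a determined value $\beta_h$, and $\|y_h\|^2=-\Xi_h(\beta_h,h)$. So at most two of these zeros have $y_h\in\R s_h$, and we put them in $Z_0$. Near any other one, $y_h$ and $s_h$ are linearly independent. The first expression in \eqref{hard} equals $(h-\mu)y_h+(\beta-\beta_h)s_h$, so its norm is comparable to $|\mu-h|+|\beta-\beta_h|$. The three functions $\mu-h$, $\beta-\beta_h$ and $\|y_h\|^2+\Xi_h$ have independent gradients, so the system is again clean.
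\end{proof}

\end{document}
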